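\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\XX{\mathcal{X}}
\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}
\def\FF{\mathcal{F}}
\def\MM{\mathcal{M}}
\def\Cov{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Convergence Rates of Deep Convolutional Neural Networks in Every Dimension: Additive Ridge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks are known to learn sums of $m$ ridge functions of smoothness $\alpha\le1$ at the rate $n^{-2\alpha/(2\alpha+1)}\log n$, with a constant that grows with the input dimension $d$. We determine the mini-max risk of this problem as a function of both $n$ and $d$, for every $\alpha>0$. Over all input distributions on the unit ball, it is of order
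\[
n^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{\frac dn\log\Big(e+\frac{n}{d^{1+\alpha}}\Big),\ n^{-\frac{\beta}{1+\beta}}\Big\},\qquad \beta=\min\{\alpha,1\},
\]
with constants independent of $n$ and $d$. Constrained least squares over ReLU convolutional networks with one fully connected layer attains this rate, with no logarithmic loss. For $\alpha\ne1/2$ we also find the exact dependence on $m$ when $m$ and $d$ grow at most like suitable powers of $n$.
\end{abstract}

\section{Introduction}

Convolutional networks are routinely trained on inputs whose dimension is comparable to the number of examples. Most of their statistical theory, however, fixes the dimension and lets the sample size grow. Such a theory identifies the exponent of the sample size, and leaves the cost of the dimension inside a constant.

The approximation theory of one-dimensional convolutions rests on the factorization of a long filter into short ones \cite{zhou}, which was applied to additive ridge functions in \cite{ffhz}. For regression with H\"older targets, rates that are optimal up to logarithms are known for several convolutional architectures \cite{oono,yfz}. For fully connected networks such rates hold for composite functions \cite{sh}, and the logarithms have been removed for Lipschitz targets \cite{ou}.

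Our starting point is the work of Fang and Cheng \cite{fc} on targets of the form
\[
\sum_{j=1}^m g_j(\xi_j\cdot x).
\]
For links $g_j$ of smoothness $\alpha\le1$, they bound the mean squared error of a convolutional network by $Cn^{-2\alpha/(2\alpha+1)}\log n$, and they prove a lower bound $cn^{-2\alpha/(2\alpha+1)}$. Their $C$ grows polynomially in $d$ and also depends on the unknown directions.

In statistics this is the projection pursuit model \cite{fs}. For fixed $d$, the rate $n^{-2\alpha/(2\alpha+1)}$ is known for this and related index models \cite{chen,gl,zy}. The closest upper bound we know with explicit dependence on $d$ comes from the model selection theorem of Baraud and Birg\'e \cite{bb}, which for linear inner functions adds a term $(d/n)\log(e+n/d)$. The closest lower bounds are those of Klusowski and Barron \cite{kb}, for $\ell_1$ hulls of sinusoidal or Hermite ridge functions. Uniform-norm entropy of ridge functions is studied in \cite{muv}. Dimension-free bounds are available for linear classes \cite{zhang} and for monotone Lipschitz links \cite{kkks}. These results do not give matching bounds jointly in $n$ and $d$, and to our knowledge no such bounds were known.

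Our contributions are the following.
\begin{itemize}
\item We prove the upper bound in the abstract for the architecture of \cite{fc}. For fixed $d$, it removes the factor $\log n$, the restriction $\alpha\le1$, the dependence on the directions and the need for bounded responses. It is of smaller order than the bound of \cite{bb} once $d\gtrsim n^{1/(1+\alpha)}$, and it tends to zero uniformly in $d$. A validation step makes it adaptive.
\item We prove a matching lower bound for all $n$ and all $d\ge2$. In particular, the one-dimensional rate is attainable if and only if $d\lesssim n^{1/(2\alpha+1)}/\log n$.
\item For $\alpha\neq1/2$ and a polynomial range of $m$ and $d$, we show that the mini-max risk is of order
\[
m^{\max\{1,\frac2{2\alpha+1}\}}n^{-\frac{2\alpha}{2\alpha+1}}+\frac{md\log n}{n},
\]
and that the same networks attain it. Thus the cost of the links is linear in $m$ for $\alpha>1/2$ and superlinear for $\alpha<1/2$.
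\end{itemize}

\section{Problem setting}

Let $2\le S\le d$, and let $\XX$ be the closed Euclidean unit ball of $\RR^d$. For $\alpha,L>0$ put $r=\lceil\alpha\rceil-1$ and $\beta=\min\{\alpha,1\}$. The H\"older ball $\GG=\GG_{\alpha,L}$ consists of the $g\in C^r[-1,1]$ with
\[
\max_{0\le k\le r}\|g^{(k)}\|_\infty\le L,\qquad |g^{(r)}(u)-g^{(r)}(v)|\le L|u-v|^{\alpha-r}.
\]

We use the architecture of \cite{ffhz,fc}, with $J=\lceil\frac{md-1}{S-1}\rceil$ convolutional layers and $\sigma(u)=\max\{u,0\}$. Layer $j$ has a filter $w^{(j)}$ supported in $\{0,\dots,S\}$, with Toeplitz matrix $T^{(j)}=(w^{(j)}_{i-k})\in\RR^{(d+jS)\times(d+(j-1)S)}$. Set
\[
h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\quad 1\le j\le J.
\]
With $B=2^S$, the biases are $b^{(1)}=-B\mathbf 1$ and $b^{(j)}=B^{j-1}T^{(j)}\mathbf 1-B^j\mathbf 1$ for $j\geq2$. For an integer $N\ge1$ and $t_i=-1+(i-2)/N$, the fully connected layer has the units
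\[
h^{(J+1)}_{j,i}(x)=\sigma\big(h^{(J)}_{jd}(x)-B^J-t_i\big),\qquad 1\le j\le m,\quad 1\le i\le 2N+3.
\]
Write $W=w^{(J)}*\dots*w^{(1)}$. The hypothesis space $\HH=\HH_{m,\alpha,L,N}$ is the set of outputs $c\cdot h^{(J+1)}$ such that
\begin{enumerate}
\item[(i)] every filter has $\ell_1$ norm at most $B$, and each block $(W_{jd-k})_{k=1}^d$, $1\le j\le m$, lies in $\XX$;
\item[(ii)] for each $j$, the function $\sum_ic_{j,i}\sigma(\cdot-t_i)$ agrees with a member of $\GG$ at the knots $t_i\in[-1,1]$;
\item[(iii)] the output is bounded in absolute value by a given $M>0$ on $\XX$.
\end{enumerate}
Condition (ii) is convex in $c$. For $\alpha\le1$ it is a finite system of linear inequalities. Condition (iii) is automatic when $M\ge mL$.

\subsection{Statistical learning framework}

The sample $D=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a law $\rho$ on $\XX\times\RR$, whose marginal $\rho_\XX$ is arbitrary. We assume
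\begin{equation}\label{noise}
y=f_\rho(x)+\epsilon,\qquad \EE[\epsilon\mid x]=0,\qquad \EE[e^{\epsilon^2/\tau^2}\mid x]\le2.
\end{equation}
This covers bounded responses and Gaussian noise. For a compact $\FF\subset C(\XX)$, let $f_{D,\FF}$ be a measurable minimizer of $\sum_i(f(x_i)-y_i)^2$ over $\FF$. The norm of $L^2(\rho_\XX)$ is written $\|\cdot\|_\rho$.

Given $x_1,\dots,x_n\in\XX$, we identify a function with its vector of values, and write $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. Let $\mathcal B(h,t)$ be the closed $\|\cdot\|_n$-ball of radius $t$ about $h$, and $\Cov(\eta,V)$ the least number of balls of radius $\eta$ that cover $V$. The Gaussian width of $V$ is
\[
\Gamma(V)=\EE\sup_{v\in V}\langle\gamma,v\rangle_n,\qquad\gamma\text{ standard Gaussian in }\RR^n.
\]
Its standard properties (G1)--(G4) are listed in Lemma \ref{gauss}. All our bounds on $\Cov$ and $\Gamma$ hold for every choice of the $x_i$.

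\subsection{Additive ridge functions}

The target class is
\[
\Theta=\Theta_{m,\alpha,L}=\Big\{\sum_{j=1}^mg_j(\xi_j\cdot x):\ g_j\in\GG,\ \xi_j\in\XX\Big\}.
\]
The class in \cite{fc} has $\alpha\le1$ and separate bounds for the norm and the seminorm of $g_j$, so it lies between two of ours. Let $\MM$ be the set of laws satisfying (\ref{noise}) with $f_\rho\in\Theta$ and $\|f_\rho\|_\infty\le M$. Define
\[
R(n,d,m)=\inf_{\hat f}\sup_{\rho\in\MM}\EE\|\hat f-f_\rho\|_\rho^2,
\]
where $\hat f$ ranges over all estimators, and
\[
\psi_\alpha(n,d)=n^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{\frac dn\log\Big(e+\frac n{d^{1+\alpha}}\Big),\ n^{-\frac\beta{1+\beta}}\Big\}.
\]
Positive constants $C,c$ depend only on $\alpha,L,M,\tau$, and $C_m$ may also depend on $m$. None depends on $n,d,S,N$ or $\rho$.

\section{Main results}

\subsection{Covering number analysis of deep convolutional neural networks}

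We first identify the functions in $\HH$. Let $I_Ng$ be the piecewise linear interpolant of $g$ at the points $i/N$, $|i|\le N$, and put
\[
\mathcal R_N=\{(I_Ng)(\xi\cdot x):g\in\GG,\ \xi\in\XX\}.
\]
Proofs not given in this section are in the Appendix.

\begin{theorem}\label{approx}
The space $\HH$ consists exactly of the sums of $m$ members of $\mathcal R_N$ that are bounded by $M$. In particular it is compact. If $f\in\Theta$ and $\|f\|_\infty\le M$, then some $h\in\HH$ satisfies $\|h-f\|_\infty\le2mLN^{-\beta}$.
\end{theorem}

\begin{remark}
The construction is that of \cite{zhou,ffhz}. We add the filter bound $2^S$, valid for all directions. The bound in \cite{fc} involves the reciprocal of a coordinate of $\xi_m$ and is unbounded over $\Theta$.
\end{remark}

We cover links and directions separately. For $p\ge2$ and $K>0$ put
\[
|u|_{n,p}=\Big(\frac1n\sum_{i=1}^n|u\cdot x_i|^p\Big)^{1/p},\qquad \Lambda(K)=d\log(1+K^2/d).
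\]
Note that $(\log2)\min\{d,K^2\}\le\Lambda(K)\le K^2$, and $\Lambda(aK)\le a^2\Lambda(K)$ for $a\ge1$. The first lemma is a finite-dimensional form of the dual Sudakov inequality (see \cite[Section 3.3]{lt}; compare \cite{zhang}).

\begin{lemma}\label{directions}
For $K\ge1$, the ball $\XX$ contains a $1/K$-net for $|\cdot|_{n,p}$ with at most $\exp\{(16p+2)\Lambda(K)\}$ elements.
\end{lemma}

The second lemma lets the link and the direction vary together. For an integer $K\geq1$, let $\mathcal S_K(a)$ be the set of continuous piecewise linear functions on $[-1,1]$ with knots $i/K$ and supremum norm at most $a$.

\begin{lemma}\label{vertex}
Let $U\subset\XX$ be nonempty, and put $\Gamma_U=\Gamma(\{\xi\cdot x:\xi\in U\})$. Then $\Gamma_U\le n^{-1/2}$ and
\[
\Gamma\big(\{\phi(\xi\cdot x):\phi\in\mathcal S_K(a),\ \xi\in U\}\big)\le2aK\,\Gamma_U+3a\sqrt{K/n}.
\]
\end{lemma}

For $\alpha>1$, covering the directions at the target accuracy $\eta$ loses a logarithm. We cover them only at the coarser scale $\eta^{1/\alpha}$. Within each piece the model is then close to a polynomial in the directions, and the following bound applies.

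\begin{lemma}\label{poly}
Let $\Pi:\RR^q\to\RR^n$ be a polynomial map of degree at most $r$, where $r\ge1$. For all $h$ and $0<\eta\le t$,
\[
\log\Cov\big(\eta,\Pi(\RR^q)\cap\mathcal B(h,t)\big)\le2q\log(160\,rt/\eta).
\]
\end{lemma}

A bound of this type with an additional term of order $q\log n$ appears in \cite{zk}. That term would bring back the logarithm. We avoid it by combining Warren's theorem with Dudley's random extraction argument \cite{dudley}.

\begin{lemma}\label{local}
Let $\alpha>1$. For all $h$ and $0<\eta\le t$,
\[
\log\Cov\big(\eta,\Theta\cap\mathcal B(h,t)\big)\le C_m\big\{\eta^{-1/\alpha}+\Lambda(\eta^{-1/\alpha})+d\log(2t/\eta)\big\}.
\]
Consequently,
\[
\Gamma\big(\Theta\cap\mathcal B(h,t)\big)\le C_m\,t\,\sqrt{\frac{t^{-1/\alpha}+d\log(e+t^{-2/\alpha}/d)}{n}}.
\]
\end{lemma}

\subsection{Oracle inequality for empirical risk minimization}

We need an oracle inequality that depends only on local widths. The following one is of a standard type, and its proof uses the offset symmetrization of \cite{lrs}.

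\begin{theorem}\label{oracle}
Assume (\ref{noise}). Let $\FF\subset C(\XX)$ be compact and uniformly bounded by $M$, let $h\in\FF$, and let $\delta\ge n^{-1/2}$. Suppose that $\Gamma(\FF\cap\mathcal B(h,t))\le t\delta$ for all $t\ge\delta$ and all $x_1,\dots,x_n$. Then, with $C$ depending only on $M$ and $\tau$,
\[
\EE\|f_{D,\FF}-f_\rho\|_\rho^2\le C\big(\delta^2+\|h-f_\rho\|_\rho^2\big).
\]
\end{theorem}

\begin{corollary}\label{cells}
Let $E\ge1$. Suppose that for all $x_1,\dots,x_n$ the class $\mathcal R_N$ is a union of at most $e^E$ sets, called cells, each of width at most $b$. Then for every $\rho\in\MM$,
\[
\EE\|f_{D,\HH}-f_\rho\|_\rho^2\le C\big(m^2N^{-2\beta}+mb+mE/n\big).
\]
\end{corollary}

\begin{proof}
Take $h$ from Theorem \ref{approx}. The space $\HH$ is covered by at most $e^{mE}$ Minkowski sums of $m$ cells, each of width at most $mb$ by (G1). Intersect them with $\mathcal B(h,t)$ and apply (G3):
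\[
\Gamma(\HH\cap\mathcal B(h,t))\le mb+t\sqrt{2mE/n}.
\]
Theorem \ref{oracle} now applies with $\delta=\sqrt{mb}+\sqrt{2mE/n}$.
\end{proof}

\subsection{Mean squared error}

We can now prove the main upper bound.

\begin{theorem}\label{main}
Let $\alpha>0$, $n,m\ge1$ and $2\le S\le d$. Take $N=\lceil\psi_\alpha(n,d)^{-1/(2\alpha)}\rceil$ if $\alpha\le1$, and any $N\ge n$ if $\alpha>1$. Then
\[
\sup_{\rho\in\MM}\EE\|f_{D,\HH}-f_\rho\|_\rho^2\le C_m\,\psi_\alpha(n,d).
\]
\end{theorem}

\begin{proof}
Write $\psi=\psi_\alpha(n,d)\in[1/n,2]$ and $K=\psi^{-1/(2\alpha)}$. The first term of $\psi$ gives
\begin{equation}\label{K}
K\le n^{1/(2\alpha+1)}\le n\psi.
\end{equation}
At least one of the following holds:
\[
\text{(A)}\quad\psi\ge\frac dn\log\Big(e+\frac n{d^{1+\alpha}}\Big),\qquad\qquad\text{(B)}\quad\psi\ge n^{-\beta/(1+\beta)}.
\]
Under (A) we have $\psi\ge d/n$, hence $K^2/d\le(n/d^{1+\alpha})^{1/\alpha}$ and
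\begin{equation}\label{A}
d\log(e+K^2/d)\le Cn\psi.
\end{equation}

\emph{Case 1: $\alpha\le1$.} Under (B), $\Lambda(K)\le K^2\le n^{1/(1+\alpha)}\le n\psi$. Since $N\le CK$, either alternative gives
\[
N+\Lambda(N)\le Cn\psi.
\]
Take an $N^{-\alpha}$-net of $\GG$ from Lemma \ref{classical}(a), and a $1/N$-net of $\XX$ from Lemma \ref{directions} with $p=2$. For net points $g^0,\xi^0$, put $U=\{\xi\in\XX:|\xi-\xi^0|_{n,2}\le1/N\}$ and form the cell
\[
\{(I_Ng)(\xi\cdot x):g\in\GG,\ \|g-g^0\|_\infty\le N^{-\alpha},\ \xi\in U\}.
\]
These cells cover $\mathcal R_N$, and we may take $E\le Cn\psi$.

The vectors $(\xi\cdot x_i)_i$ with $\xi\in U$ lie in a ball of radius $1/N$ in a subspace of dimension at most $d$. Thus $\Gamma_U\le n^{-1/2}\min\{1,\sqrt d/N\}$. Write $I_Ng=I_Ng^0+I_N(g-g^0)$. The first term is a fixed $LN^{1-\alpha}$-Lipschitz function, and the second lies in $\mathcal S_N(N^{-\alpha})$. By (G1), (G2) and Lemma \ref{vertex}, the cell has width at most
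\[
(L+2)N^{1-\alpha}\Gamma_U+3N^{-\alpha}\sqrt{N/n}\le CN^{-\alpha}\sqrt{\frac{N+\Lambda(N)}n}\le C\psi.
\]
As $N^{-2\alpha}\le\psi$, Corollary \ref{cells} gives the claim.

\emph{Case 2: $\alpha>1$ and (B) holds.} Let $s=\min\{\alpha,2\}>1$. For $g\in\GG$, the derivative $g'$ is $(s-1)$-H\"older with constant $L$, so $\|g-I_kg\|_\infty\le Lk^{-s}$. Hence, uniformly over $\GG$,
\[
g=I_1g+\sum_{l\ge0}I_{2^{l+1}}(g-I_{2^l}g).
\]
Here $I_1g\in\mathcal S_1(L)$, and the $l$-th summand lies in $\mathcal S_{2^{l+1}}(L2^{-ls})$. By (G1) and Lemma \ref{vertex} with $U=\XX$,
\[
\Gamma(\mathcal R_N)\le\frac LN+\Gamma(\Theta_{1,\alpha,L})\le\frac Ln+\frac{5L}{\sqrt n}\Big(1+\sum_{l\ge0}2^{l+1-ls}\Big)\le\frac C{\sqrt n}\le C\psi.
\]
Apply Corollary \ref{cells} with a single cell and $E=1$.

\emph{Case 3: $\alpha>1$ and (A) holds.} Take $h$ from Theorem \ref{approx}. Let $t\ge\sqrt\psi$ and $t'=t+mL/n\le C_mt$. Every member of $\HH\cap\mathcal B(h,t)$ is within $mL/n$ of $\Theta\cap\mathcal B(h,t')$. Since $(t')^{-1/\alpha}\le K$, Lemma \ref{local}, (\ref{K}) and (\ref{A}) yield
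\[
\Gamma(\HH\cap\mathcal B(h,t))\le mL/n+C_mt'\sqrt\psi\le C_mt\sqrt\psi.
\]
Apply Theorem \ref{oracle} with $\delta=(1+C_m)\sqrt\psi$, using $\|h-f_\rho\|_\infty\le2mL/n$.
\end{proof}

The space $\HH$ depends on $m,\alpha,L$, but these can be selected from the data. For $n\ge4$ let $\ell=\lceil\log n\rceil$. On the first $\lfloor n/2\rfloor$ observations, fit the network of Theorem \ref{main} for every $m',L'\in\{1,\dots,n\}$ and $\alpha'\in\{1/\ell,\dots,n/\ell\}$. Let $\tilde f$ be the fitted network with the least squared error on the remaining observations.

\begin{corollary}\label{adaptive}
For all $m,\alpha,L$, we have $\sup_{\rho\in\MM}\EE\|\tilde f-f_\rho\|_\rho^2\le C_m\psi_\alpha(n,d)$.
\end{corollary}

We next let $m$ grow. Put
\[
\varphi_\alpha(n,d,m)=m^{\max\{1,\frac2{2\alpha+1}\}}\,n^{-\frac{2\alpha}{2\alpha+1}}+\frac{md\log(en)}n.
\]

\begin{theorem}\label{growing}
Take $N=\lceil(m^2n)^{1/(2\alpha+1)}\rceil$ if $\alpha\le1$, and any $N\ge n$ if $\alpha>1$. If $\alpha\ne1/2$, then
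\[
\sup_{\rho\in\MM}\EE\|f_{D,\HH}-f_\rho\|_\rho^2\le C\varphi_\alpha(n,d,m),
\]
with $C$ independent of $m$. For $\alpha=1/2$ the bound holds after multiplying the first term of $\varphi_\alpha$ by $\log(em)$.
\end{theorem}

\subsection{Lower bound for additive ridge functions}

\begin{theorem}\label{lower}
Let $\alpha>0$, $n,m\ge1$ and $d\ge2$.
\begin{enumerate}
\item[(a)] $R(n,d,m)\ge c\,\psi_\alpha(n,d)$.
\item[(b)] If $\kappa>0$ and $m^{4\alpha+2+1/\alpha}d^{1+\alpha}\le n^{1-\kappa}$, then $R(n,d,m)\ge c_\kappa\,\varphi_\alpha(n,d,m)$, where $c_\kappa$ depends only on $\kappa,\alpha,L,M,\tau$.
\end{enumerate}
Both bounds hold already for Gaussian noise. They also hold in the model with responses in $\{-M,M\}$.
\end{theorem}

For fixed $m$, Theorems \ref{main} and \ref{lower} give the following orders for the mini-max risk.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l}
\text{dimension}&R(n,d,m)\\\hline
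d\le n^{1/(2\alpha+1)}/\log n&n^{-2\alpha/(2\alpha+1)}\\
n^{1/(2\alpha+1)}/\log n\le d\le n^{1/(1+\alpha)}&(d/n)\log(e+n/d^{1+\alpha})\\
n^{1/(1+\alpha)}\le d\le n^{1/2}\quad(\alpha>1\text{ only})&d/n\\
d\ge n^{1/(1+\beta)}&n^{-\beta/(1+\beta)}
\end{array}
\]
The logarithm in the second row is caused by small, rapidly oscillating links, for which nearby directions give well separated functions. Beyond $d=n^{1/(1+\alpha)}$, such links become too small to detect. For $\alpha>1$, linear links are then the hardest case.

\section{Conclusion and discussion}

For a fixed number of ridge components, we have found the mini-max risk up to constants for every smoothness, sample size and dimension $d\geq2$. Convolutional networks with one fully connected layer attain it.

Our upper bounds concern global minimizers under constraints (i)--(iii). We make no claim about gradient methods, or about least squares over the less constrained space of \cite{fc}. The risk is a worst case over input distributions, and particular distributions may be easier. For growing $m$, two questions remain: whether the factor $\log(em)$ is needed at $\alpha=1/2$, and what the rate is outside the range of Theorem \ref{lower}(b).

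\begin{thebibliography}{99}\small
\bibitem{bb} Y. Baraud and L. Birg\'e. Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem{chen} H. Chen. Estimation of a projection-pursuit type regression model. \emph{Ann. Statist.} 19, 1991.
\bibitem{dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{fc} Z. Fang and G. Cheng. Optimal convergence rates of deep convolutional neural networks: additive ridge functions. \emph{TMLR}, 2023. arXiv:2202.12119.
\bibitem{ffhz} Z. Fang, H. Feng, S. Huang and D.-X. Zhou. Theory of deep convolutional neural networks II: spherical analysis. \emph{Neural Networks} 131, 2020.
\bibitem{fs} J. Friedman and W. Stuetzle. Projection pursuit regression. \emph{J. Amer. Statist. Assoc.} 76, 1981.
\bibitem{gl} S. Ga\"iffas and G. Lecu\'e. Optimal rates and adaptation in the single-index model using aggregation. \emph{Electron. J. Stat.} 1, 2007.
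\bibitem{kkks} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
\bibitem{kb} J. Klusowski and A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.
\bibitem{kt} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lrs} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{mahler} K. Mahler. An application of Jensen's formula to polynomials. \emph{Mathematika} 7, 1960.
\bibitem{massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
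\bibitem{muv} S. Mayer, T. Ullrich and J. Vyb\'iral. Entropy and sampling numbers of classes of ridge functions. \emph{Constr. Approx.} 42, 2015.
\bibitem{oono} K. Oono and T. Suzuki. Approximation and non-parametric estimation of ResNet-type convolutional neural networks. \emph{ICML}, 2019.
\bibitem{ou} W. Ou and H. B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
\bibitem{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vitale} R. Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.} 128, 2000.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
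\bibitem{yfz} Y. Yang, H. Feng and D.-X. Zhou. On the rates of convergence for learning with convolutional neural networks. \emph{SIAM J. Math. Data Sci.} 7, 2025.
\bibitem{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR} 2, 2002.
\bibitem{zk} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\bibitem{zy} B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
\bibitem{zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\end{thebibliography}

\appendix
\section{Appendix: Proof of Main Results}

\subsection*{Proof of Theorem \ref{approx}}

If all filters have $\ell_1$ norm at most $B$, the entries of $T^{(j)}\cdots T^{(1)}x$ are at most $B^j$ in absolute value. Induction gives $h^{(j)}(x)=T^{(j)}\cdots T^{(1)}x+B^j\mathbf 1$. Therefore $h^{(J+1)}_{j,i}(x)=\sigma(\xi_j\cdot x-t_i)$, where $\xi_j=(W_{jd-k})_{k=1}^d$. On $[-1,1]$, the functions $\sigma(\cdot-t_i)$ span the continuous piecewise linear functions with knots $i/N$. To obtain the description of $\HH$, it remains to realize arbitrary $\xi_1,\dots,\xi_m\in\XX$.

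Set $W_{jd-k}=(\xi_j)_k$, and identify sequences with polynomials. Then $\deg W\le md-1$ and $\|W\|_2\le\sqrt m$. If $W=0$, use zero filters. Otherwise factor $W$ into real polynomials of degree at most two and, as in \cite{zhou}, group them so that each group has degree at most $S$ and all but the last have degree at least $S-1$. After padding with constants, this gives $J$ filters whose product is $W$. By Lemma \ref{classical}(b),
\[
\prod_{j=1}^J\|w^{(j)}\|_1\le2^{md-1}\sqrt m\le2^{(S-1)J}2^J=B^J,
\]
where we used $J\ge m$, a consequence of $S\le d$. Rescale the filters to have equal $\ell_1$ norms without changing their product. Then (i) holds.

Compactness follows from that of $\GG$ and $\XX$. For the last claim, let $a=mLN^{-\beta}$ and $h_0=\sum_j(I_Ng_j)(\xi_j\cdot x)$, so that $\|h_0-f\|_\infty\le a$. Then $h=Mh_0/(M+a)$ belongs to $\HH$, and $\|h-h_0\|_\infty\le a$. \qed

\subsection*{Proof of Lemma \ref{directions}}

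It suffices to bound the size $P$ of a set $\{\xi_k\}\subset\XX$ whose pairwise distances exceed $1/K$. Let $A=\{u:|u|_{n,p}\le1/(2K)\}$ and $s=1/(4K\sqrt p)$. If $Z$ is centered Gaussian with covariance $s^2I$, then $\EE|Z|_{n,p}\le s\sqrt p$, so $\mathbb P(Z\in A)\ge1/2$.

Let $\mu_k$ be the law of $\xi_k+Z$, and $\mu$ the centered Gaussian law with covariance $(s^2+1/d)I$. The sets $\xi_k+A$ are disjoint, so $\mu(\xi_k+A)\le1/P$ for some $k$. On the other hand, $\mu_k(\xi_k+A)\ge1/2$. The data processing inequality gives
\[
\frac12\log P-\log2\le\mathrm{KL}(\mu_k\|\mu)=\frac d2\log\Big(1+\frac1{ds^2}\Big)+\frac12\Big(\frac{ds^2+\|\xi_k\|_2^2}{s^2+1/d}-d\Big)\le8p\Lambda(K).
\]
Finally, $\log2\le\Lambda(K)$. \qed

\subsection*{Proof of Lemma \ref{vertex}}

First, $\Gamma_U\le\EE\|\frac1n\sum_i\gamma_ix_i\|_2\le n^{-1/2}$. For fixed $\gamma$ and $\xi$, the quantity $\langle\gamma,\phi(\xi\cdot x)\rangle_n$ is linear in the $2K+1$ knot values of $\phi$. Its maximum is therefore attained at one of the $2^{2K+1}$ functions with knot values $\pm a$. Each of these is $2aK$-Lipschitz and bounded by $a$. Now use (G2), (G3) and $2(2K+1)\log2\le9K$. \qed

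\subsection*{Proof of Lemma \ref{poly}}

After translating and scaling, we may work in the Euclidean unit ball, with $t=1$. Let $v_1,\dots,v_P$ be $\eta$-separated points of the image in this ball. We bound $z=(\log P)/q$, and may assume $z\ge1$.

Put $\tilde v_i=(v_i,1)$. The angle $\theta$ between $\tilde v_i$ and $\tilde v_j$, $i\neq j$, satisfies
\[
\theta\ge\sin\theta=\frac{\|\tilde v_i\wedge\tilde v_j\|_2}{\|\tilde v_i\|_2\|\tilde v_j\|_2}\ge\frac{\|v_i-v_j\|_2}2\ge\frac\eta2.
\]
The hyperplane orthogonal to a standard Gaussian vector separates this pair with probability $\theta/\pi$. Draw $k=\lceil(4\pi/\eta)\log P\rceil$ such vectors $a_1,\dots,a_k$ independently. The probability that some pair is never separated is at most $\binom P2e^{-k\eta/(2\pi)}\le1/2$. So for some choice of the $a_l$, the $k$ polynomials $u\mapsto a_l\cdot(\Pi(u),1)$ realize at least $P$ sign vectors in $\{-1,1\}^k$.

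Since $q\le k\le14qz/\eta$, Lemma \ref{classical}(c) gives $e^z\le56erz/\eta$. As $z\le e^{z/2}$, we obtain $z\le2\log(160r/\eta)$. \qed

\subsection*{Proof of Lemma \ref{local}}

Let $K=\max\{1,(4m(1+L)/\eta)^{1/\alpha}\}$. Take a $K^{-\alpha}$-net of $\GG$ from Lemma \ref{classical}(a), and a $1/K$-net of $\XX$ from Lemma \ref{directions} with $p=2\alpha$. The number of $m$-tuples $(g_j^0,\xi_j^0)_j$ of net points has logarithm at most
\[
Cm(K+\Lambda(K))\le C_m\big(1+\eta^{-1/\alpha}+\Lambda(\eta^{-1/\alpha})\big).
\]
Each tuple defines a polynomial map $\Pi:\RR^{md}\to\RR^n$ by
\[
\Pi(\xi_1,\dots,\xi_m)_i=\sum_{j=1}^m\sum_{k=0}^r\frac{(g_j^0)^{(k)}(\xi_j^0\cdot x_i)}{k!}\big((\xi_j-\xi_j^0)\cdot x_i\big)^k.
\]
For $f=\sum_jg_j(\xi_j\cdot x)\in\Theta\cap\mathcal B(h,t)$, choose the nearest net points. Taylor's formula for $g_j^0$ gives
\[
\|f-\Pi(\xi_1,\dots,\xi_m)\|_n\le\sum_{j=1}^m\big(K^{-\alpha}+L|\xi_j-\xi_j^0|_{n,2\alpha}^\alpha\big)\le\eta/4.
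\]
It is thus enough to cover each set $\Pi(\RR^{md})\cap\mathcal B(h,2t)$ at radius $\eta/2$. Lemma \ref{poly} does this with log-cardinality at most $2md\log(640rt/\eta)$, which proves the first claim.

For the second, put $\eta=ut$ in (G4), and use
\[
\Lambda((ut)^{-1/\alpha})\le\Lambda(t^{-1/\alpha})+(2d/\alpha)\log(1/u).
\]
Both $u^{-1/(2\alpha)}$ and $\sqrt{\log(2/u)}$ are integrable on $(0,1)$. \qed

\subsection*{Proof of Theorem \ref{oracle}}

Let $V=\FF-h$. For $\lambda>0$, define the convex function
\[
\Phi_\lambda(z)=\sup_{v\in V}\{\langle z,v\rangle_n-\lambda\|v\|_n^2\}.
\]

\emph{Step 1: Gaussian noise.} Fix the $x_i$, and let $Z_k\geq0$ be the supremum of $\langle\gamma,v\rangle_n$ over $v\in V$ with $\|v\|_n\le2^k\delta$. Both its mean and its Lipschitz constant in $\gamma$ are at most $2^k\delta^2$. Gaussian concentration gives $\EE Z_k^3\le C8^k\delta^6$. Since $(z-a)_+\le z^3/a^2$ for $z\ge0$ and $a>0$,
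\begin{equation}\label{offset}
\EE\Phi_\lambda(\gamma)\le\EE Z_0+\sum_{k\ge1}\EE(Z_k-\lambda4^{k-1}\delta^2)_+\le C(1+\lambda^{-2})\delta^2.
\end{equation}

\emph{Step 2: general noise.} Let $\zeta$ be centered with $\EE e^{\zeta^2}\le2$, and let $a=250$. For $u\ge0$,
\[
\EE(\pm\zeta-u)_+\le\sqrt\pi e^{-u^2}\le\frac a{\sqrt{2\pi}}e^{-u^2/a^2-4}\le a\,\mathbb P(\gamma_1\ge u/a+1)\le\EE(a\gamma_1-u)_+.
\]
Every convex function on $\RR$ is an affine function plus a positive mixture of the functions $(\pm\,\cdot-u)_+$, $u\geq0$. Its expectation at $\zeta$ is therefore at most its expectation at $a\gamma_1$. Replacing one coordinate at a time, conditionally on the $x_i$, gives $\EE\Phi_\lambda(\epsilon)\le a\tau\,\EE\Phi_{\lambda/(a\tau)}(\gamma)$.

\emph{Step 3: the empirical error.} Put $\hat v=f_{D,\FF}-h$. Comparing the empirical risks of $f_{D,\FF}$ and $h$,
\[
\|\hat v\|_n^2\le2\langle\epsilon+f_\rho-h,\hat v\rangle_n\le2\langle\epsilon,\hat v\rangle_n+2\|f_\rho-h\|_n^2+\tfrac12\|\hat v\|_n^2.
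\]
Hence $\|\hat v\|_n^2\le8\Phi_{1/8}(\epsilon)+8\|f_\rho-h\|_n^2$, and so $\EE\|\hat v\|_n^2\le C\delta^2+8\|f_\rho-h\|_\rho^2$.

\emph{Step 4: the population error.} Let $P_n,P_n'$ be the empirical measures of the inputs and of an independent copy, and let $s$ be a vector of independent random signs. By Jensen's inequality and symmetrization,
\begin{align*}
\EE\sup_V\{\|v\|_\rho^2-2\|v\|_n^2\}&\le\EE\sup_V\{\tfrac32(P_n'-P_n)v^2-\tfrac12(P_n'+P_n)v^2\}\\
&\le\EE\sup_V\{3\langle s,v^2\rangle_n-\|v\|_n^2\}\\
&\le\EE\sup_V\{12M\sqrt{\pi/2}\,\langle\gamma,v\rangle_n-\|v\|_n^2\}\le C\delta^2.
\end{align*}
For the third inequality, replace $s$ by $\sqrt{\pi/2}\,\gamma$ using Jensen's inequality, and apply (G2) to $u\mapsto u^2$ on $[-2M,2M]$. The last inequality is (\ref{offset}). Step 3 and the triangle inequality finish the proof. \qed

\subsection*{Proof of Corollary \ref{adaptive}}

Condition on the first half of the sample. There are at most $n^3$ candidates, all bounded by $M$. By (G3) and Theorem \ref{oracle}, the risk of $\tilde f$ is at most $C(\log n)/n$ plus $C$ times the risk of any one candidate. The first term is at most $C\psi_\alpha(n,d)$.

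Take $m'=m$, $L'=\lceil2L\rceil$ and $\alpha'=\lfloor\alpha\ell\rfloor/\ell$. For $n\ge n_0(m,\alpha,L)$, this triple is in the grid and $\alpha'\in[(r+\alpha)/2,\alpha]$, so $\GG_{\alpha,L}\subset\GG_{\alpha',L'}$. The constants in Lemmas \ref{classical}(a) and \ref{local} and in the proof of Theorem \ref{main} are bounded on this compact subinterval of $(r,r+1]$. The candidate thus has risk at most $C_m\psi_{\alpha'}(\lfloor n/2\rfloor,d)$.

Since $n^{\alpha-\alpha'}\le e$, replacing $\alpha'$ by $\alpha$ changes the powers of $n$ by bounded factors. The same holds for the logarithm: if $d\le n$ then $d^{\alpha-\alpha'}\le e$, and otherwise both logarithms lie in $[1,2]$. Hence $\psi_{\alpha'}(\lfloor n/2\rfloor,d)\le C\psi_\alpha(n,d)$. For $n<n_0$, use the trivial risk bound $4M^2$ and $\psi_\alpha(n,d)\ge1/n_0$. \qed

\subsection*{Proof of Theorem \ref{growing}}

The risk is at most $4M^2$, so we may assume $m\le n$. Let $K=\lceil n^{1/(2\alpha+1)}\rceil\le N$. Form cells from a $K^{-\alpha}$-net of $\GG$ and a Euclidean net of $\XX$ of radius $1/(nN^{1-\beta})$. We may take
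\[
E\le CK+d\log(3nN^{1-\beta})\le C(K+d\log(en)).
\]
Each $I_Ng$ is $LN^{1-\beta}$-Lipschitz. Fixing the direction at its net point therefore changes the width of a cell by at most $L/n$.

The resulting set lies in a ball of radius $K^{-\alpha}$. Since $I_N$ is a contraction for the supremum norm, its log-covering number is at most $C\eta^{-1/\alpha}$ for $N^{-\alpha}\le\eta\le1$. For smaller $\eta$, refining the $2N+1$ knot values gives the bound $CN\log(3N^{-\alpha}/\eta)$. By (G4), we may take
\[
b\le\frac Ln+\frac C{\sqrt n}\Big(N^{1/2-\alpha}+\int_{N^{-\alpha}}^{K^{-\alpha}}\eta^{-1/(2\alpha)}\,d\eta\Big).
\]
The bracket is at most $CK^{1/2-\alpha}$ if $\alpha>1/2$, at most $CN^{1/2-\alpha}$ if $\alpha<1/2$, and at most $C\log(em)$ if $\alpha=1/2$. In these three cases $mb$ is at most $Cn^{-2\alpha/(2\alpha+1)}$ times $m$, $m^{2/(2\alpha+1)}$ and $m\log(em)$, respectively. Also, $mE/n$ and $m^2N^{-2\beta}$ are at most $C\varphi_\alpha(n,d,m)$. Apply Corollary \ref{cells}. \qed

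\subsection*{Proof of Theorem \ref{lower}}

We apply Lemma \ref{fano} to three families. Input vectors are padded with zeros where needed.

\emph{Step 1: unknown links.} Let $x$ be uniform on $[-\frac12,\frac12]^2$, and put $u_j=x_1+(j/m)x_2$ for $1\le j\le m$. Then $u_j=\sqrt2\,\xi_j\cdot x$ with $\xi_j\in\XX$, and the density of $u_j$ lies in $[\frac12,1]$ on $[0,\frac12]$. Fix a smooth $\chi\ne0$, supported in $(0,1)$, with $\int\chi=0$. For $\omega\in\{-1,0,1\}^K$ set
\[
G_\omega(u)=\sum_{i=1}^K\omega_i\,\chi(2Ku-i+1).
\]
The supports are disjoint, so $cK^{-\alpha}G_\omega(\sqrt2\,\cdot)\in\GG$ and $\EE G_\omega(u_j)^2\asymp\|\omega\|_1/K$.

The functions $c\min\{mK^{-\alpha},1\}G_\omega(u_1)$ belong to $\Theta$, as sums of $m$ equal terms. Let $\omega$ run over the code in $\{0,1\}^K$ from Lemma \ref{classical}(d), with $K=\lceil(m^2n)^{1/(2\alpha+1)}\rceil$. Lemma \ref{fano} gives
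\begin{equation}\label{L1}
R(n,d,m)\ge c\min\{1,\ m^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}\}.
\end{equation}

Next we use all $m$ directions. Each $G_\omega$ has a primitive bounded by $C/K$. For $j\ne l$, use the coordinates $(u_l,x_2)$. The Jacobian is one, $u_j=u_l+(j-l)x_2/m$, and for fixed $u_l$ the variable $x_2$ ranges over an interval. Integrating first in $x_2$ gives $|\EE G_\omega(u_j)G_{\omega'}(u_l)|\le Cm/K$. Consequently,
\[
\Big|\EE\Big(\sum_jG_{\omega^j}(u_j)\Big)^2-\sum_j\EE G_{\omega^j}(u_j)^2\Big|\le Cm^3/K.
\]
Suppose $m^{4\alpha+2+1/\alpha}\le n$, and take $K=\lceil C_1n^{1/(2\alpha+1)}\rceil$ with $C_1$ a large constant. Then $m^2/K\le1/C_1$ and $mK^{-\alpha}\le1$. Let $(\omega^1,\dots,\omega^m)$ run over the code in $\{0,1\}^{mK}$. The functions $cK^{-\alpha}\sum_jG_{\omega^j}(u_j)$ are bounded by a constant, and their squared norms and squared distances are at most $CmK^{-2\alpha}$ and at least $cmK^{-2\alpha}$, respectively. Hence
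\begin{equation}\label{L2}
R(n,d,m)\ge c\,m\,n^{-2\alpha/(2\alpha+1)}.
\end{equation}

\emph{Step 2: unknown directions.} We show that for integers $1\le p\le d-1$ and real $A\ge1$,
\begin{equation}\label{L3}
R(n,d,m)\ge c\,m\min\Big\{(m^2A\sqrt p)^{-2\alpha},\ m^{-2},\ \frac{p\log(4A)}n\Big\}.
\end{equation}
The use of sinusoids with a constant weight code follows \cite{kb}. Their integer frequencies are too few in a Euclidean ball when $p$ is large, so we use a packing and allow small correlations.

Let $(z_0,z)$ be uniform on $[-1,1]\times[-1,1]^p$, and put $x=(z_0,z)/\sqrt{p+1}$. By comparing volumes, the ball of radius $56m^2A$ in $\RR^p$ contains $Q\ge(4mA)^p$ points $\nu_k$ with pairwise distances at least $14m$. Define $e_k(x)=\sqrt2\cos(\pi z_0+\nu_k\cdot z)$. Averaging first over $z_0$ shows that
\[
\EE\,e_ke_l=\prod_{i=1}^p\frac{\sin\theta_i}{\theta_i},\qquad\theta=\nu_k-\nu_l,
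\]
where $\sin 0/0$ is read as $1$. We have $\sin^2u/u^2\le(1+u^2/3)^{-1}$ for all $u$. Indeed, this amounts to $\sin^{-2}u\ge u^{-2}+1/3$, which follows from the Laurent series for $|u|<\pi$ and is immediate otherwise. So $\EE e_k^2=1$ and, for $k\ne l$,
\[
|\EE\,e_ke_l|\le(1+\|\theta\|_2^2/3)^{-1/2}\le1/(8m).
\]
The Gram matrix of any $2m$ or fewer of the $e_k$ therefore has its spectrum in $[3/4,5/4]$.

Each $e_k$ equals $\sqrt2\cos(\Omega_k\xi_k\cdot x)$ with $\|\xi_k\|_2=1$ and $1\le\Omega_k\le Cm^2A\sqrt p$. Put $a=c\min\{(m^2A\sqrt p)^{-\alpha},1/m\}$, so that $ae_k$ has its link in $\GG$. Consider the functions $a\sum_{k\in I}e_k$, where $I$ runs over the $m$-element sets of Lemma \ref{classical}(e). They are bounded by a constant, their squared norms and squared distances are of order $ma^2$, and the logarithm of their number is at least $cmp\log(4A)$. Lemma \ref{fano} gives (\ref{L3}).

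\emph{Step 3: linear links.} Let $p=\min\{d,\lfloor\sqrt n\rfloor\}$, and let $x$ be uniform on the first $p$ coordinate vectors. Use the functions $c\,\omega\cdot x/\sqrt p$, with $\omega$ in the code in $\{0,1\}^p$. Their squared norms are at most $C/p$ and their squared distances are at least $c/p$. Thus
\begin{equation}\label{L4}
R(n,d,m)\ge c\min\{1/p,\ p/n\}\ge c\min\{d/n,\ n^{-1/2}\}.
\end{equation}

\emph{Proof of (a).} The classes increase with $m$, so take $m=1$. The first term of $\psi_\alpha$ comes from (\ref{L1}). In (\ref{L3}) choose
\[
p=\min\{d-1,\lfloor n^{1/(1+\alpha)}\rfloor\},\qquad u=n/p^{1+\alpha}\ge1,\qquad A=u^{1/(4\alpha)}.
\]
Then $(A\sqrt p)^{-2\alpha}=p\sqrt u/n\le1$, so $R\ge c(p/n)\log(e+u)$.

If $d-1\le n^{1/(1+\alpha)}$, this is at least $c(d/n)\log(e+n/d^{1+\alpha})$, as required. Otherwise it is at least $cn^{-\alpha/(1+\alpha)}$, which suffices for $\alpha\le1$. In the remaining case $\alpha>1$ and $\log(e+n/d^{1+\alpha})\le2$, and (\ref{L4}) suffices.

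\emph{Proof of (b).} The hypothesis gives $m\le n^\alpha$, so (\ref{L1}) and (\ref{L2}) yield the first term of $\varphi_\alpha$. In (\ref{L3}) take $p=d-1$ and $A=n^{\kappa/(4\alpha)}$. By the hypothesis, the first two entries of the minimum are at least $dn^{\kappa/2-1}$. All three entries are therefore at least $c_\kappa d\log(en)/n$. \qed

\section*{Auxiliary Lemmas}

\begin{lemma}[see \cite{lt,massart,vitale}]\label{gauss}
For nonempty bounded subsets of $\RR^n$, the following hold.
\begin{enumerate}
\item[(G1)] $\Gamma$ is monotone, translation invariant and additive under Minkowski sums. If each point of $V$ is within $\eta$ of $V'$, then $\Gamma(V)\le\Gamma(V')+\eta$.
\item[(G2)] (Sudakov--Fernique.) If $\phi$ is $a$-Lipschitz and acts coordinatewise, and $F:V\to\RR$ is bounded, then
\[
\EE\sup_V\{\langle\gamma,\phi(v)\rangle_n+F(v)\}\le\EE\sup_V\{a\langle\gamma,v\rangle_n+F(v)\}.
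\]
\item[(G3)] (Gaussian concentration.) If $V_1,\dots,V_P\subset\mathcal B(h,t)$, then $\Gamma(\bigcup_kV_k)\le\max_k\Gamma(V_k)+t\sqrt{2(\log P)/n}$.
\item[(G4)] (Dudley.) If $V\subset\mathcal B(h,t)$, then $\Gamma(V)\le Cn^{-1/2}\int_0^t\sqrt{\log\Cov(\eta,V)}\,d\eta$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{classical}
The following results are classical.
\begin{enumerate}
\item[(a)] \cite{kt} For $K\ge1$, the set $\GG$ contains a $K^{-\alpha}$-net for the supremum norm of size at most $e^{CK}$. The constant is bounded for $\alpha$ in compact subsets of $(r,r+1]$.
\item[(b)] \cite{mahler} The Mahler measure $\mathfrak M(w)=\exp\int_0^1\log|w(e^{2\pi iu})|\,du$ of a nonzero polynomial is multiplicative. In terms of coefficient norms, $2^{-\deg w}\|w\|_1\le\mathfrak M(w)\le\|w\|_2$.
\item[(c)] \cite{warren} If $k\ge q$, then $k$ real polynomials of degree at most $r$ in $q$ variables realize at most $(4erk/q)^q$ sign vectors in $\{-1,1\}^k$.
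\item[(d)] \cite[Lemma 2.9]{tsy} The cube $\{0,1\}^q$ contains at least $\max\{2,2^{q/8}\}$ points with pairwise Hamming distances at least $q/8$. (For $q<8$, take any two points.)
\item[(e)] \cite[Lemma 4.10]{massart} If $Q\ge4m$, then $\{1,\dots,Q\}$ has at least $(Q/m)^{cm}$ subsets of size $m$ whose pairwise symmetric differences have size at least $m/2$, with $c>0$ absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{fano}
Let $\mu$ be a probability measure on $\XX$, let $b>0$, and let $f_1,\dots,f_P\in\Theta$ with $P\ge2$. Suppose that, for $k\neq l$,
\[
\|f_k\|_\infty\le C_0,\qquad\|f_k\|_{L^2(\mu)}^2\le C_0b,\qquad\|f_k-f_l\|_{L^2(\mu)}^2\ge b/C_0.
\]
Then $R(n,d,m)\ge c\min\{b,(\log P)/n\}$, where $c$ depends only on $C_0,M,\tau$. The same holds in the model with responses in $\{-M,M\}$.
\end{lemma}

\begin{proof}
Let $\rho_f$ have marginal $\mu$ and regression function $f$, with either Gaussian noise of variance $\tau^2/4$ or responses $\pm M$. Then $\mathrm{KL}(\rho_f\|\rho_0)$ is at most $2\|f\|_{L^2(\mu)}^2/\tau^2$ or $\|f\|_{L^2(\mu)}^2/M^2$, respectively. Put $\lambda^2=c'\min\{1,(\log P)/(nb)\}$ with $c'$ small. The functions $\lambda f_k$ lie in $\Theta$, are bounded by $M$, and satisfy $\mathrm{KL}(\rho_{\lambda f_k}^n\|\rho_0^n)\le(\log P)/16$.

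Every test between these laws has maximal error probability at least $1/4$. This follows from Fano's inequality if $P\ge4$, and from Pinsker's inequality applied to two of the laws otherwise \cite[Chapter 2]{tsy}. Rounding an estimator to the nearest $\lambda f_k$ shows that its maximal risk is at least $\lambda^2b/(16C_0)$.
\end{proof}

\end{document}
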